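# Frequent Connected Subgraph Mining in Unlabeled Graphs of Bounded Clique-Width Has Fractional-Exponential Complexity under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Ramon proved that frequent connected subgraphs can be listed in incremental polynomial time if the transaction graphs have bounded treewidth. We show how much of this survives for *unlabeled* transaction graphs of bounded *clique-width*. Let $\exp_\alpha$ be the $\alpha$-th fractional iterate of the exponential function, so that $\exp_{1/2}$ is half-exponential, and measure time in the combined size of the input and the output. Assuming the Exponential Time Hypothesis (ETH), for every $\alpha<1$ there is a constant clique-width for which time $O(\exp_\alpha)$ is insufficient, and some $\alpha>0$ is insufficient already for clique-width 19. Conversely, for every constant clique-width, time $O(\exp_\alpha)$ suffices for some $\alpha<1$. Under ETH, the complexity for each fixed clique-width of at least 19 thus lies between two proper fractional iterates of the exponential function.

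## 1 Introduction

The *frequent connected subgraph mining (FCSM) problem* asks for all connected graphs that occur as subgraphs in at least $t$ graphs of a database. Unless P = NP, it has no output polynomial algorithm in general [9]. Horváth and Ramon [10] solved it in incremental polynomial time for transaction graphs of bounded treewidth, although subgraph isomorphism is NP-complete on these graphs. Their algorithm tests a pattern only after listing all of its proper connected subgraphs, and these subgraphs pay for the dynamic programming tables needed in the test.

We ask how far this argument can be carried. The standard generalization of bounded treewidth that still supports dynamic programming is bounded *clique-width*. The usual source of hardness for the FCSM problem is the Hamiltonian path problem (see Welke [17]), but that problem is polynomial for bounded clique-width [7]. Known hardness results for subgraph isomorphism, such as those of Marx and Pilipczuk [13], do not by themselves settle the question either. A lower bound for mining needs hard patterns with *few* non-isomorphic subgraphs.

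With vertex labels, such patterns are easy to find. Without labels, the answer involves an unusual scale of growth. For $0<\alpha<1$, the fractional iterate $\exp_\alpha(x)$ grows faster than every quasi-polynomial and slower than $2^{x^\varepsilon}$ for every $\varepsilon>0$. Let $\alpha(w)$ be the infimum of all $\alpha$ such that unlabeled databases of clique-width at most $w$ can be mined in time $O(\exp_\alpha(x))$, where $x$ is the size of the database plus the number of frequent patterns. Our main result is that, under ETH,

$$\alpha(19)>0\qquad\text{and}\qquad\lim_{w\to\infty}\alpha(w)=1 .$$

We also prove, unconditionally, that $\alpha(w)<1$ for every $w$. The hard databases are close to those of [10]. They consist of one graph of treewidth at most 2 and one graph obtained from a graph of treewidth at most 2 by adding a constant number of bicliques.

Both bounds compare the number of colorings of a pattern with the number of its subgraphs, each counted up to isomorphism. For the lower bound, we name the clauses of a formula by iterated multisets of colors. The transaction graph can compare these names, while the pattern contains only their common uncolored shape. For the upper bound, we show that a pattern with few subgraphs consists of a simple core and repeated copies of small components. This gives a recursion of the same form as the one in the lower bound.

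Several ingredients have predecessors. Bojikian and Kratsch [3] determined the complexity of packing $d$-cliques in graphs of clique-width $k$ as $n^{\Theta(k^{d-1})}$ under ETH. That exponent has the order of the number of multisets of $d-1$ colors, and so corresponds to one level of our nesting. Our algorithm combines tables indexed by isomorphism classes [10,2] with the description of paths by the colors of their ends [7]. Bin packing, used in Section 3, is a standard tool for subgraph isomorphism [13]. Fractional exponentials occur in circuit lower bounds [14], but we know of no other natural listing problem with both upper and conditional lower bounds of this kind.

Section 2 introduces the notions we need. Section 3 defines the problem and gives two elementary negative results. Sections 4 and 5 prove the lower and the upper bound, and Section 6 concludes with open problems.

## 2 Preliminaries

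**Graphs.** Graphs are finite, simple, undirected and, unless stated otherwise, unlabeled. An *embedding* is an injective map on vertices that preserves edges. We write $H\le G$ if $H$ has an embedding into $G$. The number of isomorphism classes of connected subgraphs of $H$ is denoted by $N(H)$. If $H$ is connected, then $|V(H)|\le N(H)$. We put $[k]=\{1,\dots,k\}$.

A *quasi-polynomial* is a function $\exp((\ln x)^c)$ with constant $c\geq 1$. Isomorphism of graphs, with or without vertex labels, is decidable in quasi-polynomial time [1].

**Clique-Width.** A *$w$-expression* builds a graph from single vertices with colors in $[w]$. Its operations are disjoint union, adding all edges between two different color classes, and giving a color class another color. The *clique-width* of a graph is the least $w$ for which it has a $w$-expression. We use the following facts.

- Paths have clique-width at most 3, and clique-width at most $w$ is preserved by substituting a graph of clique-width at most $w$ for a vertex [6].
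- Graphs of treewidth at most 2 have clique-width at most 6 [5].
- For fixed $w$, a $(2^{3w+2}-1)$-expression of a graph of clique-width at most $w$ can be computed in polynomial time [15].

**Fractional Exponentials.** The generalized logarithm [4] is defined by $\lambda(x)=x$ for $0\le x\le1$ and $\lambda(x)=1+\lambda(\ln x)$ for $x\ge1$. It is a continuous increasing bijection of $[0,\infty)$. For $\alpha\ge0$ let

$$\exp_\alpha(x)=\lambda^{-1}(\lambda(x)+\alpha).$$

Then $\exp_0(x)=x$, $\exp_1(x)=e^x$, and $\exp_\alpha\circ\exp_\beta=\exp_{\alpha+\beta}$. Since $\lambda$ is 1-Lipschitz,

$$\lambda(y)-\lambda(x)\le\ln(y/x)\le(y-x)/x\qquad(1\le x\le y).\tag{1}$$

Taking three logarithms and applying (1) gives $\lambda(p(x))=\lambda(x)+o(1)$ for every quasi-polynomial $p$. Hence, for $\alpha<\beta$ and all large $x$,

$$p(\exp_\alpha(p(x)))\le\exp_\beta(x).\tag{2}$$

It also follows that $\exp_\alpha(x)\le 2^{x^{o(1)}}$ for $\alpha<1$.

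**The Exponential Time Hypothesis.** ETH [11] implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. By (2), it therefore implies that *no NP-hard problem can be decided in time $O(\exp_\alpha)$ with $\alpha<1$*. This is the only consequence of ETH that we use.

## 3 Mining Frequent Connected Subgraphs

In this section we define the problem and the measure of efficiency, and then explain why we concentrate on unlabeled graphs.

**The FCSM Problem:** *Given* a multiset $DB$ of transaction graphs and an integer $t>0$, *list*, once per isomorphism class, the connected graphs that embed into at least $t$ members of $DB$.

Let $\|DB\|$ be the total number of vertices and edges in $DB$, and let $N$ be the number of frequent patterns. An algorithm has *order* $\alpha$ if it runs in time $O(\exp_\alpha(\|DB\|+N))$. Thus $\alpha(w)$ is the infimum of the orders attainable for unlabeled transaction graphs of clique-width at most $w$. By (2), output polynomial and output quasi-polynomial algorithms have every positive order.

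All our negative results use $DB=\{H,G\}$ and $t=2$, with $H$ connected. In this case $N\le N(H)$. Moreover, $H\le G$ if and only if a pattern with $|E(H)|$ edges is printed.

**Proposition 1.** *Consider transaction graphs of clique-width at most 3.*

*(i) With two vertex labels, the FCSM problem has no output polynomial algorithm unless P = NP, and no algorithm of order less than 1 unless ETH fails.*

*(ii) Without labels, it has no output polynomial algorithm unless FPT = W[1].*

*Proof.* Packing items $a_1,\dots,a_p$ into $h\ge2$ bins of capacity $B$, with all numbers in unary, is NP-hard [8] and W[1]-hard with parameter $h$ [12]. After adding unit items and doubling the sizes and the capacity, we may assume that $\sum a_i=hB$ and all $a_i\ge2$.

(i) Take disjoint paths with $a_1-1,\dots,a_p-1$ vertices and $h-1$ isolated *marked* vertices. Obtain $G$ by joining all these vertices to an independent set of $p+h-2$ *connectors*. Let $H$ be a path in which $h-1$ marked vertices separate stretches of $B,B+1,\dots,B+1,B$ unmarked vertices. Both graphs have $hB+2h-3$ vertices and clique-width at most 3.

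Deleting the connectors from $G$ leaves $p+h-1$ components. A Hamiltonian path must therefore traverse each component in one run, with exactly one connector between consecutive components. It follows that a mark-preserving embedding of $H$ exists if and only if the items can be split into $h$ groups of sum $B$. As $H$ has at most $|V(H)|^2$ connected subgraphs, (i) follows.

(ii) Substitute a triangle for each marked vertex in both graphs, and drop the marks. Every 4-clique of $G$ consists of a substituted triangle and a connector. Every substituted triangle of $H$ is the intersection of two 4-cliques, so an embedding maps it onto a substituted triangle of $G$. Hence the answer is unchanged.

The edge set of a connected subgraph of $H$ is determined by its edges incident with the substituted triangles and by the first and last bridge of $H$ that it contains. Thus $N(H)\le2^{9h}|V(H)|^2$, and an output polynomial algorithm would make bin packing fixed-parameter tractable. ∎

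Part (i) settles the labeled case on our scale. Part (ii) still leaves room for an output quasi-polynomial algorithm. The next section excludes much larger running times.

## 4 A Lower Bound for Graphs of Bounded Clique-Width

We reduce from satisfiability of formulas with at most three literals per clause and at most three occurrences per variable, which is NP-complete [16]. After eliminating pure literals, every variable occurs with both signs. Let $C_1,\dots,C_n$ be the clauses. We may assume that $n$ exceeds any fixed constant.

### 4.1 Trees with Many Codes

Fix an integer $q\ge3$ and a real $x_*\ge6$. A *code* on a rooted tree is a map from its leaves to $[q]$. Two codes are *isomorphic* if an automorphism of the rooted tree transforms one into the other.

By repeatedly taking logarithms of $n$, choose $d\ge2$ and reals $x_0,\dots,x_d$ such that

$$x_*\le x_0\le e^{x_*+1},\qquad x_{i+1}=e^{x_i},\qquad x_d=n .$$

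Choose integers $n_i$ with $x_i\le n_i\le x_i+2$ and $n_d=n$. The slack in these conditions allows $d$ and the $n_i$ to be found by approximate computation in polynomial time.

Let $T_0$ be a single vertex, regarded as a leaf, or a star rooted at its center. We require that it has at most $x_0$ vertices and at least $n_0$ non-isomorphic codes. It will be specified in the proof of Theorem 1. For $0\le i\le d$, let $T_{i+1}$ consist of a new root whose children are the roots of $n_i$ copies of $T_i$.

**Lemma 1.** *For $0\le i\le d$, the tree $T_i$ has at most $x_i$ vertices, and $n_i$ pairwise non-isomorphic codes on it can be constructed in time polynomial in $n$.*

*Proof.* The size bound follows by induction from $1+(x+2)x\le e^x$ for $x\ge6$.

Distinct multisets of $n_i$ codes, taken from the $n_i$ codes on $T_i$, give non-isomorphic codes on $T_{i+1}$. We have $\binom{2m-1}{m}\ge e^m+2$ for $m\ge6$, since this holds for $m=6$ and the left side at least triples at each step. Thus there are at least $e^{n_i}+2\ge n_{i+1}$ multisets. We take the first $n_{i+1}$ in lexicographic order. ∎

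The *mirror* $M(T)$ of a rooted tree $T$ consists of a left and a right copy of $T$, with an edge between the two copies of each leaf. The graphs $M(T_i)$ are series-parallel. An automorphism of $T$ acts on $M(T)$ by acting on both copies at once.

### 4.2 The Transaction Graphs

Assign pairwise non-isomorphic codes $\kappa_1,\dots,\kappa_n$ on $T_d$ to the clauses.

For every variable, take a path whose edges represent its occurrences, with the signs in the order $+-$, $+-+$, or $-+-$. Call the vertices of these disjoint paths *tokens*. Each occurrence has two tokens, and two occurrences share a token exactly when they are contradictory. Hence the formula is satisfiable if and only if one occurrence can be selected in each clause so that no token is used twice.

**The Graph $G$.** Start with two vertices $u^*,v^*$ and the tokens, without any edges. Then proceed as follows.

1. For each occurrence in a clause $C_j$, add a copy of $T_d$ with code $\kappa_j$, called an *occurrence tree*. Join its root to $u^*$ and to the two tokens of the occurrence.
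2. For each clause $C_j$, add a copy of $T_d$ with code $\kappa_j$, called a *clause tree*. Join its root to $v^*$.
3. For each color in $[q]$, join all leaves of this color in occurrence trees to all leaves of this color in clause trees.
4. Let $\Delta$ be the number of vertices so far. Attach $2\Delta$ pendant vertices to $u^*$ and $\Delta$ pendant vertices to $v^*$.

The codes serve only to define the edges in step 3. The graph $G$ itself is unlabeled.

**The Graph $H$.** Take $M(T_{d+1})$, with left root $u$ and right root $v$. It contains $n$ copies of $M(T_d)$, and we attach two pendant vertices to the left root of each copy. We also attach $2\Delta$ pendant vertices to $u$ and $\Delta$ pendant vertices to $v$.

By Lemma 1, both graphs have $O(n^2)$ vertices and can be constructed in polynomial time.

**Lemma 2.** *The graph $H$ and the graph $G$ without the edges of step 3 have treewidth at most 2. Both $H$ and $G$ have clique-width at most $2q+1$.*

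*Proof.* The graph $H$ is series-parallel apart from pendant vertices. It therefore has treewidth at most 2 and clique-width at most 6. Without step 3, the component of $v^*$ in $G$ is a tree, and the component of $u^*$ becomes a forest when $u^*$ is deleted. This gives the treewidth bound for $G$.

A forest with prescribed final colors can be built with two spare colors: one for the root of the current subtree and one for the root of the subtree being attached. Build the forest on the side of $u^*$ in this way. Give the coded leaves their colors $1,\dots,q$, the neighbors of $u^*$ color $q+1$, and the remaining vertices color $2q+1$. This uses $q+4\le2q+1$ colors. Add $u^*$ with a spare color, join it to its neighbors, and recolor it and them with $2q+1$.

Build the tree of $v^*$ separately, with colors $q+1,\dots,2q$ on the coded leaves and $2q+1$ elsewhere. Finally, take the union and join color $j$ to color $q+j$ for every $j\in[q]$. ∎

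**Lemma 3.** *$H\le G$ if and only if the formula is satisfiable.*

*Proof.* Suppose that occurrences with disjoint tokens have been selected. Map $u$ to $u^*$ and $v$ to $v^*$, together with their pendant vertices. Map the $j$-th copy of $M(T_d)$ onto the tree of the occurrence selected in $C_j$ and the clause tree of $C_j$. The edges between corresponding leaves exist because both trees carry $\kappa_j$. Map the two pendant vertices of the copy to the tokens of the occurrence. This is an embedding.

Conversely, consider any embedding. Only $u^*$ has degree at least $2\Delta$ in $G$, and only $u^*$ and $v^*$ have degree at least $\Delta$. Thus $u$ is mapped to $u^*$ and $v$ to $v^*$. The roots of the copies of $M(T_d)$ cannot be mapped to pendant vertices. So the left roots go to roots of occurrence trees, and the right roots go to roots of clause trees.

A left root has the same degree as its image. Its children in $T_d$ have degree at least 3, because $d\ge2$, whereas tokens have degree at most 2. Hence these children are mapped onto the children of the image, and the two pendant vertices are mapped onto the two tokens.

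Every other non-leaf vertex of an occurrence or clause tree is adjacent only to its parent and its children, where $v^*$ counts as the parent of the clause roots. Moreover, vertices of equal depth in $T_d$ have equally many children. By induction on the depth, each left copy of $T_d$ is mapped isomorphically onto an occurrence tree, and each right copy onto a clause tree. In particular, all $n$ clause trees are used.

Each copy of $M(T_d)$ thus induces an isomorphism between an occurrence tree and a clause tree, under which corresponding leaves are adjacent in $G$. By step 3, the two codes are isomorphic, so the occurrence belongs to that clause. By injectivity, the occurrences obtained in this way have disjoint tokens. ∎

### 4.3 The Number of Frequent Patterns

Let $b_0$ be the number of orbits of edge subsets of $M(T_0)$ under the automorphisms of $T_0$. Put

$$\gamma=\lambda(x_0)-\lambda(64\,b_0\ln x_0).$$

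This quantity measures how far the codes outnumber the subgraphs at the bottom level. The next lemma shows that this advantage persists through all levels.

**Lemma 4.** *For $DB=\{H,G\}$ and large $n$, we have $\|DB\|+N(H)\le\exp_{1-\gamma}(n)$.*

*Proof.* Define $b_{i+1}=(n_i+1)^{16b_i}$. The graph $M(T_{i+1})$ consists of $n_i$ interchangeable branches, each formed by $M(T_i)$ and two further edges. An orbit of edge subsets is determined by the number of branches of each kind. If $M(T_i)$ has at most $b_i$ orbits, there are at most $4b_i$ kinds. By induction, $M(T_i)$ has at most $b_i$ orbits for every $i$.

In $H$, each branch has two more edges, so there are at most $16b_d$ kinds. Counting also the pendant edges at $u$ and $v$, we get $N(H)\le(2\Delta+1)(\Delta+1)b_{d+1}$. Therefore $\|DB\|+N(H)\le n^5b_{d+1}$ for large $n$.

Let $y_i=64b_i\ln x_i$. Since $n_i+1\le x_i^2$, we have $b_{i+1}\le e^{y_i/2}$. We also have $x_i^{32}\le e^{y_i/2}$. Consequently,

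$$y_{i+1}=64x_ib_{i+1}\le e^{y_i}\quad(i<d),\qquad n^5b_{d+1}\le e^{y_d}.$$

As $\lambda(n)=d+\lambda(x_0)$, it follows that

$$\lambda(n^5b_{d+1})\le d+1+\lambda(y_0)=\lambda(n)+1-\gamma .\qquad∎$$

It remains to choose $T_0$. This gives the main result of the paper.

**Theorem 1.** *Assume ETH. Then*

*(i) $\alpha(19)>0$, and*

*(ii) $\alpha(2q+1)\ge1-5/\ln\ln\ln q$ for every sufficiently large $q$.*

*These bounds hold already for threshold 2 and two unlabeled transaction graphs. One has treewidth at most 2, and the other arises from a graph of treewidth at most 2 by adding the edges of at most $q$ vertex-disjoint bicliques, where $q=9$ in (i).*

*Proof.* Suppose that $T_0$ can be chosen so that $\gamma\ge\gamma_0>0$, with $\gamma_0$ independent of $n$. By Lemmas 2–4, an algorithm of order $\alpha<\gamma_0$ for clique-width $2q+1$ decides satisfiability in time $O(\exp_{\alpha+1-\gamma_0}(n))+n^{O(1)}$. This contradicts ETH, so $\alpha(2q+1)\ge\gamma_0$.

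(i) Let $q=9$, and let $T_0$ be a star with $r=\lceil8n_0^{1/8}\rceil$ leaves. It has $\binom{r+8}{8}\ge(r/8)^8\ge n_0$ non-isomorphic codes. Its mirror consists of $r$ paths with three edges each, so

$$b_0=\binom{r+7}{7}=O(x_0^{7/8}).$$

If the constant $x_*$ is large enough, then $r+1\le x_0$ and $64b_0\ln x_0\le x_0/2$. Let $\gamma_0$ be the minimum of $\lambda(x)-\lambda(x/2)$ on the compact interval $[x_*,e^{x_*+1}]$. Then $\gamma\ge\gamma_0>0$.

(ii) Let $x_*=\ln q-2$, and let $T_0$ be a single vertex. It has $q$ codes, and $n_0\le q/e+2\le q$. Here $b_0=2$. Using (1), we obtain

$$1-\gamma=\lambda(128\ln x_0)-\lambda(\ln x_0)=\lambda(\ln\ln x_0+\ln128)-\lambda(\ln\ln x_0)\le\frac{\ln128}{\ln\ln x_*}.$$

Since $\ln128<5$, this is at most $5/\ln\ln\ln q$ for large $q$. ∎

## 5 An Upper Bound for Graphs of Bounded Clique-Width

We now show that the limit 1 in Theorem 1 is not attained at any fixed clique-width. Section 5.1 bounds the time needed to decide $H\le G$ by a number of orbits of letterings of $H$. Section 5.2 bounds this number in terms of $N(H)$, and Section 5.3 gives the mining algorithm.

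### 5.1 Deciding Subgraph Isomorphism

**Pieces and Letterings.** A *tagged graph* $F$ is a connected rooted graph in which each vertex carries a finite set of *tags*, and the root carries at least one. Isomorphisms preserve the root and the tag sets. We regard a connected pattern $H$ as tagged by choosing a root and giving it one tag.

A vertex is *branching* if its number of neighbors plus its number of tags is at least 3. The components of the subgraph induced by the other vertices are the *threads*. A *piece* is a thread or a single branching vertex. A cycle of non-branching vertices would be all of $F$ and would leave the root without a tag. Hence every piece is an induced path. Only its ends can have tags or neighbors outside it.

A *lettering* assigns a letter to every vertex. An *$a$-bounded dictionary* $R$ contains, for every $l\ge1$, between 1 and $(l+1)^a$ words of length $l$, and is closed under reversal. A lettering is *admissible* if every piece spells a word of $R$. Let $c_R(F)$ be the number of orbits of admissible letterings under the automorphisms of $F$. Since $l+1\le2^l$,

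$$c_R(F)\le2^{a|V(F)|}.\tag{3}$$

**Traces.** Let $G$ have clique-width at most $w$, and compute a $k$-expression with $k=2^{3w+2}-1$. Its union operations define a binary tree whose leaves are the vertices of $G$. For a node $z$, let $V_z$ be the set of vertices below it. Let $g_z:V_z\to[k]$ give their colors on entering the next union, or their final colors if $z$ is the root.

Vertices of equal color are treated alike by all later operations. So if $z$ has children $z_1,z_2$, there are a relation $E_z$ and a function $f_z$ with the following properties:

- vertices $v_1\in V_{z_1}$ and $v_2\in V_{z_2}$ are adjacent in $G$ exactly when $(g_{z_1}(v_1),g_{z_2}(v_2))\in E_z$;
- $g_z(v)=f_z(i,g_{z_i}(v))$ for $v\in V_{z_i}$.

A *partial embedding* at $z$ is an embedding $\varphi$ of an induced, possibly empty, subgraph of $H$ into $G[V_z]$. Its *trace* is the lettering equal to $g_z\circ\varphi$ on the domain of $\varphi$ and to 0 elsewhere. The set of traces at $z$ is closed under automorphisms of $H$.

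A *block* of a word over $\{0,\dots,k\}$ is a maximal run of nonzero letters. Its *type* records its first letter, its last letter, whether it is a prefix, and whether it is a suffix. The *profile* of a word consists of the number of nonzero letters and the number of blocks of each type. Words of length $l$ have at most $(l+1)^{4k^2+1}$ profiles.

Two letterings of $H$ are *similar* if they have the same profile on every piece, read in the same direction. They are *equivalent* if they become similar after an automorphism is applied to one of them. To decide equivalence, label each end of each piece by the profile read from that end and perform an isomorphism test.

Let $\Gamma(z)$ be the set of equivalence classes that contain a trace at $z$. Then $H\le G$ if and only if, for the root $z$, some class in $\Gamma(z)$ consists of letterings without zeros.

**Inner Nodes.** Let $z$ have children $z_1,z_2$. Consider words or letterings $\xi$ over the alphabet $\{0\}\cup(\{1,2\}\times[k])$. Obtain $\xi^i$ by replacing each letter $(i,j)$ by $j$ and every other letter by 0. Obtain $\xi^+$ by applying $f_z$ to the nonzero letters. Call $\xi$ *legal* if $(j,j')\in E_z$ whenever the letters $(1,j)$ and $(2,j')$ are adjacent.

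**Lemma 5.** *Let $\xi$ be a legal lettering such that $\xi^i$ is equivalent to a trace at $z_i$ for $i=1,2$. Then $\xi^+$ is similar to a trace at $z$.*

*Proof.* Since traces are closed under automorphisms, $\xi^i$ is similar to the trace of a partial embedding $\varphi_i$ at $z_i$. On each piece $P$, pair the blocks of $\xi^i$ bijectively with blocks of the same type in that trace.

The word of $\xi$ on $P$ splits into zeros, blocks of $\xi^1$, and blocks of $\xi^2$. Replace each block by the path of $G$ to which $\varphi_i$ maps its partner. The numbers of nonzero letters agree, so the resulting sequence has length $|V(P)|$. Use it to define $\varphi$ on $P$, with zeros meaning that $\varphi$ is undefined.

The map $\varphi$ is injective because it uses every image of $\varphi_1$ and $\varphi_2$ once. It preserves the edges within the substituted paths. Two consecutive substituted paths come from different children, and their end colors are those prescribed by $\xi$. By legality, the edge between them is preserved.

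An edge between different pieces joins two ends. At an end $v$, the prefix and suffix information gives $\varphi(v)=\varphi_i(v)$, of color $j$, if $\xi(v)=(i,j)$. If $\xi(v)=0$, then $\varphi(v)$ is undefined. So if both ends of such an edge are mapped, the edge is preserved by $\varphi_1$, by $\varphi_2$, or by legality.

Finally, on each piece the trace of $\varphi$ arises from $\xi^+$ by replacing runs of nonzero letters by runs with the same first and last letters. The total length is unchanged, and hence so is the profile. ∎

**Lemma 6.** *Fix $w$, and put $a=12k^2+4$. Let $c$ be the maximum of $c_R(H)$ over all $a$-bounded dictionaries. Then $H\le G$ can be decided in time polynomial in $c+|V(G)|$, multiplied by a quasi-polynomial in $|V(H)|$.*

*Proof.* We compute the sets $\Gamma(z)$ from the leaves upwards. A leaf has only $|V(H)|+1$ traces.

At an inner node, call two legal words of equal length *alike* if their derived words $\xi^1,\xi^2,\xi^+$ have the same respective profiles. Alike words have the same first and last letters. They stay alike when the same letter is legally appended. Thus representatives of all classes of length $l$ can be computed letter by letter, in time polynomial in $l$. Together with their reversals, they form a dictionary $R$ with at most $2(l+1)^{12k^2+3}\le(l+1)^a$ words of length $l$.

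Every partial embedding at $z$ gives a legal lettering $\xi$ such that $\xi^+$ is its trace and $\xi^1,\xi^2$ are traces at the children. Replace the word on each piece by its representative. This preserves legality, since the end letters do not change, and it preserves the similarity classes of $\xi^1,\xi^2,\xi^+$. Together with Lemma 5, this shows that

$$\Gamma(z)=\{[\xi^+]:\ \xi\text{ admissible and legal},\ [\xi^1]\in\Gamma(z_1),\ [\xi^2]\in\Gamma(z_2)\}.$$

It suffices to examine one $\xi$ from each of the at most $c$ orbits of admissible letterings. To find them, start from any admissible lettering and repeatedly change the word on one piece, discarding letterings isomorphic to one already found. This search and the table lookups need a number of isomorphism tests polynomial in $c+|V(H)|$. ∎

### 5.2 Graphs with Few Connected Subgraphs

A *part* of a tagged graph $F$ is a connected subgraph containing the root, in which each vertex keeps an arbitrary subset of its tags. Let $s(F)$ be the number of parts, up to isomorphisms preserving the root and the tags. Then $|V(F)|\le s(F)$. For a pattern $H$ with its single tag,

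$$s(H)\le2|V(H)|\,N(H)\le2N(H)^2.\tag{4}$$

In the next two lemmas, $L\ge2$ is an integer with $s(F)\le2^L$.

**Lemma 7.** *A path $P$ starting at the root of $F$ has at most $32L$ interior branching vertices.*

*Proof.* Suppose that it has $\beta>32L$ of them. At each one, choose a tag or an incident edge not in $P$. For every set $I$ of $L$ such vertices, form a part from the untagged path $P$ and the items chosen at $I$. The cycle space of this part has dimension at most $L$.

The paths between two given vertices lie in one coset of the cycle space. Hence the part has at most $|V(F)|\,2^L\le4^L$ paths starting at the root. Once $P$ is identified among them, $I$ is a subset of the at most $2L$ positions on $P$ that have a tag or an extra edge. Thus each isomorphism class arises from at most $16^L$ sets $I$. As $\binom{\beta}{L}>32^L$, there are more than $2^L$ classes, a contradiction. ∎

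**Lemma 8.** *Let $Q=141L^3$. There is a union $Y$ of at most $70L^2$ pieces with the following properties. Give each vertex outside $Y$ the names of its neighbors in $Y$ as new tags. Then the components of $F-Y$, suitably rooted, are tagged graphs whose pieces are pieces of $F$. They fall into at most $Q$ classes under tag-preserving isomorphisms that ignore the roots. If $D$ belongs to a class with $m$ members and $j=|V(D)|$, then*

*(i) $j<2L$,*

*(ii) $\binom{m+j}{j}\le2^L$, and*

*(iii) $m\le Q$ or $s(D)\le4LQ$.*

*Proof.* Let $T$ be a depth-first search tree of $F$ from its root $r$, and let $T_v$ be the subtree below $v$. Let $\sigma(v)$ be the number of isomorphism classes of untagged subtrees of $T_v$ rooted at $v$. Then $|V(T_v)|\le\sigma(v)\le2^L$, and $\sigma$ does not decrease towards the root. For distinct children $v_1,\dots,v_h$ of $v$,

$$\sigma(v)\ge\sigma(v_1)\cdots\sigma(v_h)/h!\,.$$

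*The core.* Call $v$ *heavy* if $\sigma(v)\ge2L$. No vertex has $L$ or more heavy children, since $(2L)^L/L!>2^L$. If $v$ has heavy children $v_1,\dots,v_h$ with $h\ge1$, then $h!\le L^{h-1}$, and so

$$\sigma(v)/L\ge\prod_{i=1}^h\bigl(\sigma(v_i)/L\bigr).$$

Every leaf of the tree of heavy vertices thus contributes a factor of at least 2 to $\sigma(r)/L$. Hence this tree has at most $L$ leaves.

Let $Y$ be the union of the pieces that contain $r$ or a heavy vertex. The search enters a thread at one end and runs through it, and each vertex of the thread except the last has exactly one child. Therefore $Y$ is closed under taking ancestors, and $T[Y]$ has at most $L$ leaves. No two threads are adjacent, so by Lemma 7 a path from $r$ to a leaf meets at most $2(32L+2)+1\le70L$ pieces. Thus $Y$ consists of at most $70L^2$ pieces. The set $X$ of their ends has size at most $140L^2$.

*The components.* Every edge of $F$ joins a vertex to one of its ancestors in $T$. Hence each component $D$ of $F-Y$ is induced by some $T_v$, where $v\notin Y$ has its parent in $Y$. Root $D$ at $v$, which has received its parent as a tag. The number of neighbors plus tags is unchanged at every vertex, so the pieces are unchanged too. As $v$ is not heavy, (i) holds.

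The parent of $v$ is the deepest neighbor of $D$ in $Y$. So all $m$ members of a class hang from the same vertex $p$. Prune each of their subtrees to any size in $\{0,\dots,j\}$. Different multisets of sizes give non-isomorphic trees rooted at $p$. Thus $\binom{m+j}{j}\le\sigma(p)\le2^L$, which is (ii).

*The classes.* In each component, select either nothing or a connected subgraph with some of its tags, including at least one new tag. Add $F[Y]$, and turn the selected new tags back into edges. The result is a part $K$ of $F$.

The isomorphism class of $K$, together with the positions of the vertices of $X$ in it, determines the multiset of selected subgraphs up to tag-preserving isomorphism. Indeed, one deletes $X$, records the edges to $X$ as tags, and removes the fixed multiset of components coming from $Y\setminus X$. The number of multisets that can be selected is therefore at most

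$$2^L\,|V(F)|^{|X|}\le2^Q.\tag{5}$$

We may select one whole component from each class in any set of classes. By (5), there are at most $Q$ classes.

Finally, suppose that $m>Q$ and $s(D)>4LQ$. In at least half of the classes of parts of $D$, the root keeps the tag naming its parent. Forgetting the root merges fewer than $2L$ classes into one. So $D$ has at least $Q+1$ selectable subgraphs that are pairwise non-isomorphic as unrooted graphs with tags. Every subset of these $Q+1$ subgraphs can be selected in distinct members of the class of $D$. This contradicts (5) and proves (iii). ∎

**Lemma 9.** *For every $a$ there is a $\delta\in(0,1)$ such that, for all large $x$, every tagged graph $F$ with $s(F)\le x$ and every $a$-bounded dictionary $R$ satisfy $c_R(F)\le\exp_{1-\delta}(x)$.*

*Proof.* For $x\ge2$, let $\Psi(x)$ be the supremum of $\ln c_R(F)$ over these $F$ and $R$. It is nonnegative and nondecreasing, and it is finite by (3).

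Let $s(F)\le2^L$ and apply Lemma 8. Automorphisms of a component extend to automorphisms of $F$, and so do exchanges of components in the same class. An orbit of letterings of $F$ is therefore determined by the lettering of $Y$ and, for each class, a multiset of $m$ orbits of letterings of one member $D$.

The set $Y$ contributes at most $70aL^3$ to $\ln c_R(F)$. By (3), (i), and $m+1\le2^L$, each of the at most $Q$ classes contributes at most

$$\min\{m\ln c_R(D),\ c_R(D)\ln(m+1)\}\le\min\{2aLm,\ L\,c_R(D)\}.$$

We estimate this in two ways. If $j\le\sqrt L$, then $c_R(D)\le2^{a\sqrt L}$. Otherwise (ii) gives $(m/j)^j\le2^L$, and hence $m\le2L\cdot2^{\sqrt L}$. Thus

$$\Psi(2^L)\le2^{O(\sqrt L)}.\tag{6}$$

Using (iii) instead, we get

$$\Psi(2^L)\le O(L^7)\,e^{\Psi(564L^4)}.\tag{7}$$

Put $\Phi(x)=(\Psi(x^5)+\ln x)^2$. By (6), $\Phi(x)=x^{o(1)}$. Now apply (7) with $L=\lceil8x\rceil$. For large $x$ we have $e^{5x}\le2^L$ and $564L^4\le x^5$, so

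$$\ln\Phi(e^x)=2\ln\bigl(\Psi(e^{5x})+x\bigr)\le2\Psi(x^5)+O(\ln x)\le\Phi(x).$$

Consequently, there is an $A\ge 1$ such that all $x\ge A$ satisfy

$$\Psi(x)\le\Phi(x)\le x/2\qquad\text{and}\qquad\Phi(e^x)\le e^{\Phi(x)}.$$

By compactness, there is a $\delta\in(0,1)$ with $\lambda(x/2)\le\lambda(x)-\delta$ on $[A,e^A]$. So $\lambda(\Phi(x))\le\lambda(x)-\delta$ on this interval. This inequality passes from $x$ to $e^x$, because

$$\lambda(\Phi(e^x))\le1+\lambda(\Phi(x))\le\lambda(e^x)-\delta .$$

It therefore holds for all $x\ge A$. We conclude that $\lambda(e^{\Psi(x)})\le\lambda(x)+1-\delta$. ∎

### 5.3 The Mining Algorithm

Lemmas 6 and 9, together with (2) and (4), give the following statement about pattern matching.

**Theorem 2.** *For every $w$ there is a $\beta<1$ such that, for a connected unlabeled graph $H$ and an unlabeled graph $G$ of clique-width at most $w$, one can decide $H\le G$ in time $O(\exp_\beta(N(H)+|V(G)|))$.*

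We use this test in the levelwise search of [10]. Let $S_l$ be the set of frequent patterns with $l$ edges, so that $S_0$ contains at most the one-vertex graph. To compute $S_{l+1}$, extend each member of $S_l$ in all possible ways by one edge, with at most one new vertex. Discard an extension if it is isomorphic to an earlier one, or if one of its connected subgraphs with $l$ edges is missing from $S_l$. Test each remaining candidate $H$ against all transaction graphs, and print it if it is frequent. Stop when a level is empty.

Every proper connected subgraph of a tested candidate $H$ lies in a connected subgraph of $H$ with $l$ edges. It is therefore frequent and has already been printed. So $N(H)\le i+1$ if $i$ patterns have been printed so far.

Up to the next output, or to termination, the search has performed a number of isomorphism and subgraph isomorphism tests that is polynomial in $\|DB\|+i$. Theorem 2, the isomorphism algorithm of [1], and (2) now give the upper bound.

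**Theorem 3.** *For every $w$ there is an $\alpha<1$ such that the FCSM problem for unlabeled transaction graphs of clique-width at most $w$ can be solved in time $O(\exp_\alpha(\|DB\|+N))$, with the $i$-th pattern printed by time $O(\exp_\alpha(\|DB\|+i))$. In particular, $\alpha(w)<1$.*

## 6 Concluding Remarks

Under ETH, Theorems 1 and 3 give $0<\alpha(w)<1$ for all $w\ge19$, and $\alpha(w)\to1$. The method of Horváth and Ramon thus retains some force on unlabeled graphs of bounded clique-width. The patterns listed earlier always save a constant fraction of an exponentiation. Under ETH, however, the fraction that any algorithm can save tends to zero as the clique-width grows. This holds even when all frequent patterns have treewidth at most 2.

Theorem 3 also restricts how intractability can be proved here. The usual argument reduces an NP-hard problem, in polynomial time, to mining a database with polynomially many frequent patterns. For unlabeled graphs of bounded clique-width, such a reduction would refute ETH.

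We have not optimized the constant 19, and we have not determined $\alpha(w)$ for any $w\ge2$. Two questions about small clique-width seem especially natural. Under ETH, what is the least $w$ with $\alpha(w)>0$? And can unlabeled cographs, the graphs of clique-width at most 2, be mined in output polynomial time?
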